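# Douglas–Rachford algorithm and alternating projections beyond the plane: min–max rates and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Dao, Noll and Phan computed exact convergence rates for a line touching the epigraph of a convex function in the plane. They found the Douglas–Rachford algorithm to be faster than alternating projections. We study how far this extends to a hyperplane of $\mathbb R^{d+1}$ that is tangent to the epigraph of a convex function $f$ at a single point, with starting points in the hyperplane.

Suppose that $f$ is even up to a constant factor, and that its $d$ Courant–Fischer min–max functions are comparable to powers $r^{p_k}$ with $p_k>1$. This covers all convex polynomials with a unique minimizer. Then every sequence has, up to constants, the planar rate belonging to one of the $p_k$, and all these rates occur.

Without such hypotheses, the advantage of Douglas–Rachford can be lost in $\mathbb R^3$. Given any positive sequence $\varepsilon_n\to0$, we construct a convex $C^1$ function with two properties. The error of alternating projections is asymptotic to $n^{-1/2}$ from every nonzero starting point. The Douglas–Rachford error fails to be $O(\varepsilon_n)$ from every starting point outside one half-line.

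## 1 Introduction

### The setting

Let $X=\mathbb R^d$. Throughout, we assume that

$$f\colon X\to\mathbb R\ \text{ is convex and differentiable at }0,\qquad f(0)=0,\qquad f(x)>0\ \text{ for }x\ne0. \tag{1}$$

The sets $A=X\times\{0\}$ and $B=\operatorname{epi}f$ then meet only at the origin, where they are tangent. Write $P_A,P_B$ for the projectors and $R_A=2P_A-\operatorname{Id}$. Each of the following methods turns $x_0\in X\smallsetminus\{0\}$ into a sequence $(x_n)$ that tends to $0$.

- The *proximal point algorithm* (PPA): $x_{n+1}=(\operatorname{Id}+\partial f)^{-1}x_n$.
- The *method of alternating projections* (MAP): $(x_{n+1},0)=P_AP_B(x_n,0)$.
- The *Douglas–Rachford algorithm* (DRA): $(x_{n+1},r_{n+1})=T(x_n,r_n)$, where $r_0=0$ and $T=\operatorname{Id}-P_A+P_BR_A$.

We measure the error by $\|x_n\|$. For DRA, this is the distance from the shadow $P_A(x_n,r_n)$ to the solution. The case $d=1$ was treated in [3].

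**Fact 1.1 (rates in the plane; see [3]).** *Let $d=1$ and $f=|\cdot|^p/p$, where $p>1$. The MAP error has order $n^{-1/(2p-2)}$. DRA converges superlinearly with order $1/(p-1)$ if $p<2$, converges linearly if $p=2$, and has error of order $n^{-1/(p-2)}$ if $p>2$.*

### Goal and contributions

The authors of [3] ask for lower bounds on the error, which they call best case estimates, and ideally for exact rates. They suggest that DRA outperforms MAP when constraint qualifications fail, and they leave higher dimensions open. We prove two results.

The first is a counterexample with $d=2$ (Theorem 5.1). For every positive sequence $\varepsilon_n\to0$, there is a $C^1$ function satisfying (1) for which

$$\text{MAP:}\quad \sqrt n\,\|x_n\|\to1\ \text{ for all }x_0\neq0,$$

$$\text{DRA:}\quad \varlimsup_{n\to\infty}\frac{\|x_n\|}{\varepsilon_n}=+\infty\ \text{ for all }x_0\text{ outside a half-line}.$$

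Thus MAP behaves asymptotically as it does for a paraboloid, while DRA obeys no prescribed rate. The slowness of DRA is established along a subsequence, and the limit for MAP is not uniform in $x_0$. No such example exists for $d=1$ (Proposition 2.5).

The second result gives a class of functions to which Fact 1.1 does extend. Set

$$\psi_k(r)=\min_{\dim E=k}\ \max_{x\in E,\ \|x\|\le r}f(x)\qquad(1\le k\le d), \tag{2}$$

where $E$ ranges over linear subspaces of $X$. Suppose that $f(-x)\le Cf(x)$ near $0$, and that each $\psi_k(r)$ is comparable to a power $r^{p_k}$ with $p_k>1$. Then the rates of PPA, MAP and DRA are, up to constants, precisely the planar rates for $p\in\{p_1,\dots,p_d\}$ (Theorems 3.1 and 4.1). No smoothness away from $0$ and no algebraic structure is needed.

Upper bounds under Hölder error bounds are given in [6, 7]. The closest work on exact rates is by Ochiai, Sekiguchi and Waki [12]. They determine the rate of MAP for a line and certain semialgebraic sets. For subspaces of higher dimension, they give upper bounds and a specific polynomial whose rate depends on the starting point, and they note that the general case seems hard. Example 4.3 determines all orders for a hyperplane tangent at one point to the epigraph of a convex polynomial.

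In continuous time, Choi and Hung [8] show that slowly converging analytic gradient trajectories have exact rates from a finite set. Ghisi, Gobbino and Haraux [10] prove a slow–fast alternative for semilinear equations, and our Proposition 3.3 is in that spirit. For smooth convex functions of finite type, a decomposition of the space by orders of vanishing is due to Schulz [13].

Earlier examples of slow behaviour of DRA are of a different kind. For two subspaces of a Euclidean space, both methods converge linearly, MAP with the smaller factor per iteration [1]. In infinite dimensions, DRA can be arbitrarily slow for two subspaces [9], but MAP is then slow as well. Building a convex function one scale at a time is a familiar technique; see [5, 14]. The new element here is a perturbation that carries MAP along but hardly deflects DRA.

### Organization

Section 2 collects auxiliary results. Section 3 classifies the rates of the PPA, and Section 4 transfers the classification to MAP and DRA. Section 5 contains the counterexample.

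We write $u\lesssim v$ if $u/v$ is eventually bounded, and $u\asymp v$ if also $v\lesssim u$. The implied constants may depend on the sequence considered. Other notation follows [2].

## 2 Auxiliary results

For $h>0$, let $K_h=\{x\mid f(x)\le h\}$. These compact convex sets shrink to $\{0\}$ as $h\downarrow0$.

**Definition 2.1.** A sequence $(x_n)$ with $x_0\ne0$ is a *proximal sequence* of $f$ with steps $\lambda_n>0$ if $x_n-x_{n+1}\in\lambda_n\partial f(x_{n+1})$ for all $n$. It is *regular* if $0<\inf\lambda_n\le\sup\lambda_n<+\infty$.

For such a sequence, set $\rho_n=\|x_n\|$ and $h_n=f(x_n)$. The subgradient inequality reads

$$(\forall z\in X)\qquad\langle x_n-x_{n+1},\,z-x_{n+1}\rangle\le\lambda_n\big(f(z)-h_{n+1}\big). \tag{3}$$

The following consequences are standard.

**Proposition 2.2.** *Every proximal sequence satisfies the following.*

1. *$\rho_n>0$, $\langle x_n,x_{n+1}\rangle>0$, and $\rho_n-\rho_{n+1}\ge\lambda_nh_{n+1}/\rho_{n+1}$.*
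2. *$\|x_n-x_{n+1}\|^2\le\lambda_n(h_n-h_{n+1})$.*
3. *$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\lambda_n(f(z)-h_{n+1})$ for all $z\in X$.*
4. *$\|x_n-x_m\|\le2\operatorname{dist}(x_m,K_{h_n})$ whenever $m\le n$.*
5. *If the sequence is regular, then $x_n\to0$.*

*Proof.* Since $\partial f(0)=\{0\}$, no term vanishes. Taking $z=0$ and $z=x_n$ in (3) gives the rest of 1 and 2. Expanding $\|x_n-z\|^2$ gives 3.

Let $z$ be the projection of $x_m$ onto $K_{h_n}$. Since $(h_n)$ decreases, 3 yields $\|x_n-z\|\le\|x_m-z\|$, and 4 follows. Finally, 3 with $z=0$ shows that $\sum\lambda_nh_{n+1}<+\infty$, which implies 5. ∎

The next observation appears in [3] for $d=1$.

**Proposition 2.3 (MAP and DRA as proximal methods).**

1. *A MAP sequence is a PPA sequence of $f^2/2$. It is also a proximal sequence of $f$ with steps $\lambda_n=f(x_{n+1})$.*
2. *A DRA sequence is a regular proximal sequence of $f$ with steps $\lambda_n=r_{n+1}=r_n+f(x_{n+1})$.*

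*Proof.* Let $r\ge0$. Then $P_B(x,-r)=(y,f(y))$, where $y$ minimizes $\|y-x\|^2+(f(y)+r)^2$. Equivalently, $x-y\in(r+f(y))\partial f(y)$. In particular, $y\neq0$ if $x\ne0$. The case $r=0$ gives 1.

Moreover, $T(x,r)=(y,r+f(y))$. Since $T$ is nonexpansive and fixes the origin, we have $0<f(x_1)\le r_{n+1}\le\|x_0\|$. This gives 2. ∎

**Fact 2.4 (John [11]).** *If $M=-M$ is a convex body in $\mathbb R^d$, then there is an ellipsoid $\mathcal E$ centred at $0$ with $\mathcal E\subseteq M\subseteq\sqrt d\,\mathcal E$.*

**Proposition 2.5 (DRA never loses in the plane).** *Let $d=1$, and let $(x_n)$ and $(y_n)$ be the MAP and DRA sequences with the same starting point. Then $|y_n|\le|x_n|$ for all $n$.*

*Proof.* We may assume that all terms are positive. Suppose that $y_n\le x_n$ but $y_{n+1}>x_{n+1}$. The relevant subgradients satisfy $y^*\ge x^*\ge0$. Hence
$$y_n=y_{n+1}+(r_n+f(y_{n+1}))y^*>x_{n+1}+f(x_{n+1})x^*=x_n,$$
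a contradiction. ∎

## 3 Proximal point algorithm (PPA)

In this section and the next, we assume in addition that

$$f(-x)\le Cf(x)\ \text{ near }0,\qquad\psi_k(r)\asymp r^{p_k}\ \text{ as }r\downarrow0\quad(1\le k\le d), \tag{4}$$

where $C\ge1$ and all $p_k>1$. Since $\psi_1\le\dots\le\psi_d$, we have $p_1\ge\dots\ge p_d$. A proximal sequence has *type* $p$ if $h_n\asymp\rho_n^p$.

**Theorem 3.1 (all rates).** *Assume (1) and (4).*

1. *Every regular proximal sequence has a type $p\in\{p_1,\dots,p_d\}$.*
2. *For such a sequence of type $p$,*
$$\begin{cases}\rho_{n+1}\asymp\rho_n^{1/(p-1)},&\text{if }p<2;\\ 0<\varliminf\rho_{n+1}/\rho_n\le\varlimsup\rho_{n+1}/\rho_n<1,&\text{if }p=2;\\ \rho_n\asymp n^{-1/(p-2)},&\text{if }p>2.\end{cases}$$
3. *Let $\Phi_n\colon X\smallsetminus\{0\}\to X$ be continuous maps such that, for each $x$, $(\Phi_n(x))$ is a regular proximal sequence starting at $x$. Then each $p_k$ is the type of $(\Phi_n(x))$ for some $x$ on every sufficiently small sphere about $0$.*

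The proof rests on the shape of the sublevel sets. Call $k$ a *gap index* if $k=d$ or $p_k>p_{k+1}$.

**Proposition 3.2.** *We have $\max_{x\in K_h}\|x\|\lesssim h^{1/p_1}$ as $h\downarrow0$. For each gap index $k$, there are a $k$-dimensional subspace $V$, a function $\eta(h)\to0$, and functions*
$$a(h)=c\,h^{1/p_k},\qquad b(h)=c'h^{1/p_{k+1}}\qquad(c,c'>0;\ \ b=0\text{ if }k=d)$$
*such that, for all small $h$,*

$$v\in V,\ \|v\|\le a(h)\quad\Longrightarrow\quad\operatorname{dist}(v,K_h)\le\eta(h)\|v\|, \tag{5}$$

$$x\in K_h\quad\Longrightarrow\quad\operatorname{dist}(x,V)\le b(h)+\eta(h)\|x\|. \tag{6}$$

*Proof.* Let $h$ be small. By (4) and convexity, $K_h\subseteq C\,(K_h\cap-K_h)$. Fact 2.4 therefore provides a centred ellipsoid with $\mathcal E_h\subseteq K_h\subseteq C\sqrt d\,\mathcal E_h$. Denote its semi-axes by $a_1(h)\ge\dots\ge a_d(h)$.

The first inclusion gives $\psi_i(a_i(h))\le h$. Every $i$-dimensional subspace meets the span of the last $d-i+1$ axes nontrivially. So the second inclusion shows that $\psi_i(r)\le h$ implies $r\le C\sqrt d\,a_i(h)$. Thus $a_i(h)\asymp h^{1/p_i}$ for all $i$, and the first claim follows.

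Let $E_h$ be the span of the first $k$ axes. For suitable $c$ and $c'$, the ball of radius $a(h)$ in $E_h$ lies in $K_h$, and $K_h$ lies within distance $b(h)$ of $E_h$. If $k=d$, we are done with $V=X$.

Otherwise, let $h/2\le h'\le h$. Since $K_{h'}\subseteq K_h$, every unit vector of $E_{h'}$ is within $b(h)/a(h/2)$ of $E_h$. The two subspaces have equal dimension, so
$$\|P_{E_{h'}}-P_{E_h}\|\lesssim h^{1/p_{k+1}-1/p_k}.$$
The exponent is positive. Summing over dyadic levels, we see that $P_{E_h}$ converges as $h\downarrow0$ to the projector onto a $k$-dimensional subspace $V$. Now (5) and (6) hold with $\eta(h)=\|P_{E_h}-P_V\|$. ∎

Fix a gap index $k$, and set
$$\delta=1/100,\qquad\Gamma(t)=\{x\ne0\mid\operatorname{dist}(x,V)\le t\|x\|\}.$$
Choose $h_*>0$ so that (5), (6), $\eta(h)\le\delta/2$ and $b(h)\le\delta a(h)/6$ hold for all $h\le h_*$. By (5),

$$x\in\Gamma(\delta),\quad\|x\|\le a(h),\quad h\le h_*\quad\Longrightarrow\quad\operatorname{dist}(x,K_h)\le2\delta\|x\|. \tag{7}$$

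We say that a regular proximal sequence is *$k$-trapped* if $x_m\in\Gamma(\delta)$ and $h_m\le h_*$ for some $m$.

**Proposition 3.3 (slow–fast alternative).** *If the sequence is $k$-trapped at the index $m$, then*
$$(\forall n\ge m)\ \ x_n\in\Gamma(6\delta),\qquad\rho_n\gtrsim h_n^{1/p_k},\qquad\operatorname{dist}(x_n,V)/\rho_n\to0.$$
*If it is not $k$-trapped, then $k<d$ and $\rho_n\lesssim h_n^{1/p_{k+1}}$.*

*Proof.* Suppose that the sequence is trapped at $m$. Let $m'$ be the first index after $m$ with $a(h_{m'})<\rho_m$. By (7) and Proposition 2.2(4),

$$\|x_n-x_m\|\le4\delta\rho_m\qquad(m\le n<m'). \tag{8}$$

In particular, these $x_n$ lie in $\Gamma(6\delta)$.

Set $y=x_{m'-1}$, $y'=x_{m'}$, $h=h_{m'}$ and $\alpha=a(h)$. Let $z$ be the projection of $\alpha x_m/\rho_m$ onto $K_h$. Then $\|z\|\le\alpha<\rho_m$, and (7) and (8) give
$$\langle y,z\rangle\ge(1-6\delta)\alpha\rho_m.$$
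On the other hand, $\langle y-y',z-y'\rangle\le0$ by (3). Hence
$$\langle y,z\rangle\le\|y'\|\,(\|y\|+\|z\|)\le2\rho_m\|y'\|.$$
It follows that $\rho_{m'}\ge a(h_{m'})/3$. By (6) and the choice of $h_*$, we obtain $x_{m'}\in\Gamma(\delta)$.

We can therefore repeat the argument from $m'$, and so on. By (8), this yields $\rho_n\ge a(h_n)/4$ for all $n\ge m'$. Then (6) shows that $\operatorname{dist}(x_n,V)/\rho_n\to0$.

If the sequence is not trapped, then $V\ne X$. For large $n$, (6) gives $\delta\rho_n<b(h_n)+\delta\rho_n/2$, which is the last claim. ∎

*Proof of Theorem 3.1.*

**1.** Let $k$ be the least gap index for which the sequence is $k$-trapped. Then $\rho_n\gtrsim h_n^{1/p_k}$. If $k$ is the first gap index, then $p_k=p_1$, and the reverse estimate comes from Proposition 3.2. Otherwise, the preceding gap index $j$ satisfies $p_{j+1}=p_k$, and the reverse estimate comes from Proposition 3.3 applied to $j$.

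**2.** Keep this $k$, and set $p=p_k$. Proposition 2.2(1) gives

$$\rho_n-\rho_{n+1}\gtrsim\rho_{n+1}^{p-1}. \tag{9}$$

Suppose first that $p\le2$, and let $n$ be so large that $x_n\in\Gamma(\delta)$. Define $h$ by $a(h)=4\rho_{n+1}$, and let $z$ be the projection of $4\rho_{n+1}x_n/\rho_n$ onto $K_h$. Then $\|z\|\le4\rho_{n+1}$, and $\langle x_n,z\rangle\ge3\rho_n\rho_{n+1}$ by (7). Thus (3) yields
$$2\rho_n\rho_{n+1}-3\rho_{n+1}^2\le\lambda_nh\lesssim\rho_{n+1}^p.$$
Hence $\rho_n\lesssim\rho_{n+1}^{p-1}$. Together with (9), this proves the first two cases.

Now suppose that $p>2$. By Proposition 2.2(2), $\|x_n-x_{n+1}\|^2\lesssim\rho_n^p$, so $\rho_{n+1}/\rho_n\to1$. The mean value theorem and (9) give $\rho_{n+1}^{2-p}-\rho_n^{2-p}\gtrsim1$. Therefore $\rho_n\lesssim n^{-1/(p-2)}$.

For the lower bound, let $n$ be large, and let $m$ be the last index with $\rho_m\ge2\rho_n$. Then $m<n$ and $\rho_m\le3\rho_n$. By Cauchy–Schwarz and Proposition 2.2(2),
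$$\rho_n^2\le\|x_m-x_n\|^2\lesssim(n-m)h_m\lesssim n\rho_n^p.$$
Thus $\rho_n\gtrsim n^{-1/(p-2)}$.

**3.** It suffices to consider a gap index $k$. Let $S$ be a sphere about $0$ in $V$ on which $f\le h_*$. All sequences starting in $S$ are $k$-trapped at the index $0$, so their types are at least $p_k$. This settles the first gap index.

Otherwise, let $j$ be the preceding gap index, with associated objects $V'$, $\Gamma'$ and $h_*'$. Suppose that no point of $S$ produces type $p_k$. By Proposition 3.3, all sequences starting in $S$ are then $j$-trapped. Consequently, the relatively open sets
$$\big\{x\in S\ \big|\ f(\Phi_n(x))<h_*',\ \ \operatorname{dist}(\Phi_n(x),V')<\delta\|\Phi_n(x)\|\big\}$$
cover $S$. Compactness and Proposition 3.3 provide $N$ with $\Phi_N(S)\subseteq\Gamma'(6\delta)$.

We also have $\Phi_n(S)\subseteq\Gamma(6\delta)$ for all $n$. So $G_n=P_V\Phi_n/\|P_V\Phi_n\|$ maps $S$ continuously into the unit sphere of $V$. Two vectors of $\Gamma(6\delta)$ with positive inner product cannot project onto opposite directions in $V$. By Proposition 2.2(1), $G_n$ and $G_{n+1}$ are thus nowhere antipodal, and hence homotopic.

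Since $G_0$ is a homeomorphism, $G_N$ is not null-homotopic and must be onto. As $j<k$, there is a unit vector $e\in V$ orthogonal to $V'$. Pick $x\in S$ with $G_N(x)=e$, and set $u=\Phi_N(x)$. Then
$$\sqrt{1-36\delta^2}\,\|u\|\le\langle u,e\rangle\le\operatorname{dist}(u,V')\le6\delta\|u\|,$$
which is false. ∎

## 4 Alternating projections (MAP) and Douglas–Rachford (DRA)

**Theorem 4.1.** *Assume (1) and (4). Every PPA, MAP or DRA sequence has a type $p\in\{p_1,\dots,p_d\}$ and converges as in the table below. For each method, every $p_k$ occurs for starting points arbitrarily close to $0$.*

| type | PPA and DRA | MAP |
|---|---|---|
| $1<p<2$ | $\rho_{n+1}\asymp\rho_n^{1/(p-1)}$ | $\rho_n\asymp n^{-1/(2p-2)}$ |
| $p=2$ | linear, and not superlinear | $\rho_n\asymp n^{-1/2}$ |
| $p>2$ | $\rho_n\asymp n^{-1/(p-2)}$ | $\rho_n\asymp n^{-1/(2p-2)}$ |

*Proof.* For each method, $x_n$ depends continuously on $x_0$. In view of Proposition 2.3, Theorem 3.1 applies directly to PPA and DRA. For MAP, apply it to $f^2/2$, which satisfies (1) and (4) with the exponents $2p_k>2$. ∎

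The table gives the following comparison.

**Corollary 4.2.** *Assume (1) and (4).*

1. *Every MAP sequence satisfies the best case estimate $\rho_n\gtrsim n^{-1/(2p_d-2)}$, and this order is attained.*
2. *There is a MAP sequence $(x_n)$ such that $\|y_n\|=o(\|x_n\|)$ for every DRA sequence $(y_n)$.*
3. *The relation $\|y_n\|=o(\|x_n\|)$ holds for all MAP sequences $(x_n)$ and all DRA sequences $(y_n)$ if and only if $p_1<2p_d$.*

**Example 4.3 (convex polynomials).** Every polynomial satisfying (1) satisfies (4), so Theorem 4.1 applies.

Indeed, on univariate polynomials of bounded degree, the supremum norms over $[0,1]$ and $[-1,1]$ are equivalent. Applied to $t\mapsto f(tx)$, which increases on $[0,1]$, this gives $f(-x)\le Cf(x)$. Each $\psi_k$ is positive and semialgebraic, hence comparable to a power of $r$ near $0$ (see [4]). Finally, $f(x)=O(\|x\|^2)$ gives $p_d\ge2$.

**Example 4.4 (no algebraic structure).** Let $f$ be any convex function with $f(\xi)\asymp\sum_k|\xi_k|^{p_k}$ near $0$, where $p_1\ge\dots\ge p_d>1$. Then (4) holds with these exponents. For the upper bound in (2), use the span of the first $k$ coordinate vectors. For the lower bound, intersect $E$ with the span of the last $d-k+1$.

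## 5 A counterexample in $\mathbb R^3$

By Corollary 4.2(2), under (4) the slowest DRA sequence always beats the slowest MAP sequence. We now drop (4). Let $d=2$, and set $X_-=\left]-\infty,0\right]\times\{0\}$.

**Theorem 5.1.** *Let $(\varepsilon_n)$ be a positive sequence tending to $0$. There is a function $f\colon\mathbb R^2\to\mathbb R$ satisfying (1), of class $C^1$ on $\mathbb R^2$ and $C^\infty$ off the origin, with $f\le\|\cdot\|^2$, such that the following hold.*

1. *For every $x_0\ne0$, the MAP sequence satisfies $\sqrt n\,\|x_n\|\to1$.*
2. *For every $x_0\notin X_-$, every regular proximal sequence starting at $x_0$ satisfies $\varlimsup\|x_n\|/\varepsilon_n=+\infty$. In particular, this holds for DRA and PPA.*

We perturb $\|x\|^2/2$ on a sequence of disjoint annuli, using three devices in turn. A *drift* turns sequences towards the positive horizontal axis. A *sweeper* is a narrow groove that rotates as the radius decreases. It moves slowly enough to carry MAP into the left half-plane, but too fast for a method whose steps stay away from $0$. A *pit* then stalls whatever has remained near the positive axis.

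### The function

Write $x=e^{-s}(\cos\theta,\sin\theta)$ with $\theta\in\left]-\pi,\pi\right]$. Fix a smooth function $\beta$ supported in $[-3,3]$, with $|\beta'|\le1$ and $\beta'=1$ on $[-1,0]$.

A *cutoff* for $[\sigma,\sigma']$ is a smooth function $\chi\colon\mathbb R\to[0,1]$ that equals $1$ on this interval and is supported in $\left]\sigma-1,\sigma'+1\right[$. We take cutoffs whose first two derivatives are bounded by an absolute constant. A small constant $\kappa\in\left]0,1\right[$ is fixed below.

The stages are indexed by $k\ge7$, and we write $w=2^{-k}$. Stage $k$ lies in $\{s\ge k\}$, closer to the origin than all earlier stages. It consists of three perturbations, supported in disjoint annuli and listed in order of increasing $s$.

**Drift.** Add $\|x\|^2W$, where
$$W=-\kappa w\,\chi(s)\cos\theta$$
and $\chi$ is a cutoff for an interval of length $1/w$.

**Sweeper.** Set $\omega=\kappa w(1-w)$. Choose $\sigma$, set $\sigma'=\sigma+4\pi/(3\omega)$, and let $\chi$ be a cutoff for $[\sigma,\sigma']$. Add $\|x\|^2W$, where
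$$W=-\kappa w^2\chi(s)\,\beta(t/w),\qquad t=\theta+\tfrac{2\pi}3-\omega(s-\sigma).$$
As $s$ runs from $\sigma$ to $\sigma'$, the curve $t=0$ turns from $\theta=-2\pi/3$ to $\theta=2\pi/3$. The support of $W$ lies in $\{|\theta|<3\pi/4\}$. We call $\{\sigma-1\le s\le\sigma'+1\}$ the annulus of the sweeper.

**Pit.** Choose $\ell=\ell_k>0$ with $2\ell<e^{-\sigma'-1}$, and set $c=c_k=(\ell,0)$. Choose an integer $N_k\ge k$ with $\varepsilon_{N_k}\le\ell/k$.

Take $\varrho<\ell$ and a smooth nondecreasing function $\varphi$ on $\mathbb R_+$ with the following properties: it is a multiple of $\tau$ near $0$, it satisfies $\varphi(\tau)\ge\tau$ with equality for $\tau\ge\varrho$, and
$$\int_0^\infty(\varphi(\tau)-\tau)\,d\tau\ge\frac{\ell^2}2-\frac{\ell^2}{kN_k}.$$
Such a function is obtained by rounding the corners of $\min\{M\tau,\max\{\tau,\varrho'\}\}$, where $M$ is large and $\varrho'<\varrho$ is close to $\ell$. Add
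$$G(x)=-\int_{\|x-c\|}^\infty(\varphi(\tau)-\tau)\,d\tau.$$
The *pit* is the closed disc with centre $c$ and radius $\varrho$. It contains the support of $G$ and lies in the open right half-plane.

The function $\|\cdot\|^2/2+G$ is smooth and convex, because it differs by an affine function from $\int_0^{\|x-c\|}\varphi$. Moreover, $G\le0$, and $\nabla G(x)=m(x)(x-c)$ with $m(x)\ge0$.

Let $f$ be $\|\cdot\|^2/2$ plus all these perturbations. For drifts and sweepers, $W$ and its derivatives of order at most two in $(s,\theta)$ are $O(\kappa)$, uniformly in $k$. Set $U=2W-W_s$. We fix $\kappa$ so small that the Hessian of $\|x\|^2W$ has norm at most $1$, and $|W|,|U|\le1/2$.

Since the supports are disjoint, each partial sum is smooth and convex. It equals $\|x\|^2/2$ near $0$, and is therefore positive off the origin. In the limit, $f$ is convex and smooth off the origin, with $0<f(x)\le\|x\|^2$ for $x\ne0$. Hence $f$ is $C^1$ and satisfies (1). Furthermore,

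$$f(c_k)\le\frac{\ell_k^2}{kN_k},\qquad\|\nabla f(x)\|\le4\|x\|. \tag{10}$$

The second estimate follows from $\langle\nabla f(x),y\rangle\le f(x+y)\le4\|x\|^2$ for $\|y\|=\|x\|$.

### One proximal step

Consider a step $x_n=x_{n+1}+\lambda_n\nabla f(x_{n+1})$, and set $\mu=\lambda_n/(1+\lambda_n)$. Outside the pits we have $f=\|x\|^2(\frac12+W)$, where $W$ is a drift, a sweeper or zero. If $x_{n+1}$ is not in a pit, then
$$x_n=(1+\lambda_n)\|x_{n+1}\|\,\big((1+\mu U)\,e_r+\mu W_\theta\,e_\theta\big).$$
Here $U$, $W_\theta$ and the polar frame $(e_r,e_\theta)$ are evaluated at $x_{n+1}$. Consequently,

$$s_{n+1}-s_n=\log(1+\lambda_n)+\tfrac12\log\big((1+\mu U)^2+\mu^2W_\theta^2\big), \tag{11}$$

$$\theta_{n+1}-\theta_n\equiv-\arctan\frac{\mu W_\theta}{1+\mu U}\pmod{2\pi}. \tag{12}$$

Define
$$\gamma(\lambda)=\frac{\lambda}{(1+\lambda)\log(1+\lambda)},\qquad\text{so that}\qquad1-\lambda\le\gamma(\lambda)<1\quad(\lambda>0).$$
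This factor is what separates the two methods.

**Proposition 5.2.** *Let $(x_n)$ be a proximal sequence with $x_0\notin X_-$. Then no $x_n$ lies in $X_-$, and (12), whenever it applies, holds as an equality. Moreover:*

1. *If $x_{n+1}$ is not in the support of a sweeper, then $\theta_{n+1}$ lies between $0$ and $\theta_n$. If it lies in no support at all, then $\theta_{n+1}=\theta_n$.*
2. *If $x_{n+1}$ is in the annulus of the $k$th sweeper, then $|\theta_{n+1}-\theta_n|\le2w$ and*
$$s_{n+1}-s_n=(1+O(w^2))\log(1+\lambda_n),$$
$$\frac{\theta_{n+1}-\theta_n}{s_{n+1}-s_n}=\kappa w\Big(\gamma(\lambda_n)\,\chi(s_{n+1})\,\beta'(t_{n+1}/w)+O(w^2)\Big). \tag{13}$$
*The implied constants do not depend on $k$, $n$ or the sequence.*

*Proof.* Assume inductively that $x_n\notin X_-$. We distinguish cases by the location of $x_{n+1}$.

Outside all supports, $x_{n+1}$ is a positive multiple of $x_n$.

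In a pit, $(1+\lambda_n+\lambda_nm)x_{n+1}=x_n+\lambda_nm\,c$ with $m\ge0$. So $\theta_{n+1}$ lies between $0$ and $\theta_n$.

In a drift, $W_\theta=\kappa w\chi\sin\theta_{n+1}$. The second coordinate of $x_n$ is that of $x_{n+1}$ multiplied by the positive number
$$(1+\lambda_n)(1+\mu U+\mu\kappa w\chi\cos\theta_{n+1}).$$
Since also $\langle x_n,x_{n+1}\rangle>0$, the two points lie either on the positive horizontal axis or in the same open half-plane bounded by the horizontal axis. So (12) is an equality, and it gives $|\theta_{n+1}|\le|\theta_n|$.

In the support of a sweeper, $|\theta_{n+1}|<3\pi/4$, and the right side of (12) is at most $2w$ in modulus. So (12) is again an equality.

Finally, throughout the annulus of a sweeper, $U=O(w^2)$ and $W_\theta=-\kappa w\chi\beta'(t/w)$. Insert these into (11) and (12), and use $\mu\le\log(1+\lambda_n)$, to obtain 2. ∎

### The MAP sequence

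*Proof of Theorem 5.1(1).* We first show that the sequence meets only finitely many pits. If it meets one, we may restart it there and use Proposition 5.2.

Let $k$ be large. If $s_{n+1}\ge k$, then
$$\lambda_n=f(x_{n+1})\le e^{-2k}\le w/4.$$
By (10), such a step increases $s$ by less than $1$ and turns the iterate by less than $\pi/12$. Consider the statement

> $(H_k)$: the last iterate before the annulus of the $k$th sweeper has $\theta>-\pi/2$.

By Proposition 5.2(1), $(H_k)$ holds if some iterate lies in the pit of stage $k-1$. We claim that $(H_k)$ implies $(H_{k+1})$, and also that no iterate lies in the pit of stage $k$.

Assume $(H_k)$. While $s<\sigma$, the support of the sweeper lies in $\{\theta\le-2\pi/3+3w\}$. A step from $\theta>-\pi/2$ cannot land there, since it would turn by more than $2w$. Hence the last iterate with $s<\sigma$ has $\theta>-\pi/2$, and so $t>0$.

Now suppose that $t_n\ge0$ and $s_{n+1}\in[\sigma,\sigma']$. By Proposition 5.2(2), $|t_{n+1}-t_n|=O(w\lambda_n)<w$. If $t_{n+1}$ were negative, we would thus have $\chi(s_{n+1})=\beta'(t_{n+1}/w)=1$. Then (13) would give
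$$\frac{\theta_{n+1}-\theta_n}{s_{n+1}-s_n}\ge\kappa w\big(1-w/4-O(w^2)\big)\ge\omega,$$
that is, $t_{n+1}\ge t_n\ge0$, a contradiction. Therefore $t_{n+1}\ge0$.

It follows that the last iterate with $s\le\sigma'$ has $\theta\ge2\pi/3-\omega$. The remaining steps in the annulus increase $s$ by at most $2$ in total. By (13), they change $\theta$ by $O(w)$. So the last iterate in the annulus has $\theta\in[7\pi/12,\pi[$.

From such an angle, one step cannot reach the right half-plane. Thus the angle stays constant for the rest of stage $k$, and the pit is missed. Proposition 5.2(1) then yields $(H_{k+1})$. This proves the claim, and by induction only finitely many pits are met.

Each pit has positive distance from $0$, so (11) applies for all large $n$. Since $W$, $U$ and $W_\theta$ tend to $0$ as $s\to\infty$, we get
$$\lambda_n=\big(\tfrac12+o(1)\big)e^{-2s_{n+1}},\qquad s_{n+1}-s_n=(1+o(1))\lambda_n.$$
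Hence $e^{2s_{n+1}}-e^{2s_n}\to1$. Averaging gives $e^{2s_n}/n\to1$, which is the assertion. ∎

### The DRA sequence

*Proof of Theorem 5.1(2).* Let the steps lie in $[\lambda_*,\Lambda]$, where $\lambda_*>0$. Let $\gamma_*<1$ be the maximum of $\gamma$ on this interval. Constants below may depend on $\lambda_*$ and $\Lambda$, but not on $k$. By (10),

$$0<s_{n+1}-s_n\le\log(1+4\Lambda). \tag{14}$$

*Step 1: the sweepers have a summable effect.* Let $k$ be large, and let $x_{n+1}$ lie in the annulus of the $k$th sweeper. By Proposition 5.2(2),
$$t_{n+1}-t_n\le\kappa w\big(\gamma_*-1+O(w)\big)(s_{n+1}-s_n)\le-C_1w$$
for some $C_1>0$. These steps are consecutive, so at most $6/C_1+1$ of them land in $\{|t|\le3w\}$. Each of those changes $\theta$ by at most $2w$, and the others do not change it.

Since $\sum_k2^{-k}<+\infty$, Proposition 5.2(1) gives
$$|\theta_{n+1}|\le|\theta_n|+e_n\qquad\text{with }e_n\ge0\text{ and }\textstyle\sum e_n<+\infty.$$
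Thus $|\theta_n|$ converges to some $\theta_\infty\in[0,\pi]$.

*Step 2: $\theta_\infty=0$.* If $\theta_\infty=\pi$, then the iterates eventually avoid the supports of all sweepers. So $|\theta_n|$ is eventually nonincreasing and smaller than $\pi$, which is impossible.

Suppose that $0<\theta_\infty<\pi$, and let $k$ be large. By (12), each step landing where the cutoff of the $k$th drift equals $1$ lowers $|\theta|$ by at least $C_2w$, with $C_2>0$. By (14), there are at least $1/(w\log(1+4\Lambda))-1$ consecutive such steps. So $|\theta|$ drops by a fixed positive amount in every late drift. This contradicts convergence.

*Step 3: every late pit stalls the sequence.* Set $\nu=1/(2+8\Lambda)$. Let $k$ be large, write $\ell=\ell_k$ and $c=c_k$, and let $m$ be the first index with $\rho_m\le\ell/2$. Then $\rho_m\ge\nu\ell$ by (14), and $|\theta_m|\le\pi/3$ by Step 2. Hence
$$\|x_m-c\|^2\le\ell^2-\ell\rho_m+\rho_m^2\le(1-\nu/2)\ell^2.$$
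Apply Proposition 2.2(3) with $z=c$ to the next $N_k$ steps. By (10), for large $k$,
$$\|x_{m+N_k}-c\|^2\le(1-\nu/2)\ell^2+2\Lambda\ell^2/k\le(1-\nu/4)\ell^2.$$
Since $\|c\|=\ell$ and $(\rho_n)$ decreases, we conclude that
$$\rho_{N_k}\ge\rho_{m+N_k}\ge\frac{\nu\ell}8\ge\frac{\nu k}8\,\varepsilon_{N_k}.$$
As $N_k\to\infty$, this proves the assertion. It covers DRA by Proposition 2.3(2). ∎

**Remark 5.3.** The limit in Theorem 5.1(1) is not uniform on bounded sets of starting points. Indeed, take $x_0=c_k$. Proposition 2.2(3) for $f^2/2$ gives $\|x_n-c_k\|^2\le nf(c_k)^2$. By (10), MAP then stays within $\ell_k/2$ of $c_k$ for a number of steps much larger than $\ell_k^{-2}$. The point of the construction is that each MAP sequence meets only finitely many pits, whereas each DRA sequence starting off $X_-$ is stalled at all but finitely many.

For a hyperplane tangent to an epigraph, the advantage of DRA found in [3] is thus unconditional in the plane. It persists in all dimensions under (4), in the sense of Corollary 4.2, and it fails in general in $\mathbb R^3$. We do not know whether the exceptional half-line in Theorem 5.1 can be removed. Nor do we know whether DRA can lag behind MAP at all large indices from such a large set of starting points.

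## References

[1] H.H. Bauschke, J.Y. Bello Cruz, T.T.A. Nghia, H.M. Phan and X. Wang, The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle, arXiv:1309.4709.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[3] H.H. Bauschke, M.N. Dao, D. Noll and H.M. Phan, Proximal point algorithm, Douglas–Rachford algorithm and alternating projections: a case study, arXiv:1501.06603.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.

[6] J.M. Borwein, G. Li and M.K. Tam, Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity, arXiv:1510.06823.

[7] J.M. Borwein, G. Li and L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semi-algebraic convex sets, arXiv:1304.7965.

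[8] B. Choi and P.-K. Hung, Thom's gradient conjecture for nonlinear evolution equations, arXiv:2405.17510.

[9] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834.

[10] M. Ghisi, M. Gobbino and A. Haraux, A description of all possible decay rates for solutions of some semilinear parabolic equations, arXiv:1402.5355.

[11] F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, 1948, 187–204.

[12] H. Ochiai, Y. Sekiguchi and H. Waki, Exact convergence rates of alternating projections for nontransversal intersections, arXiv:2108.06026.

[13] H. Schulz, Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, *Indiana Univ. Math. J.* 40 (1991), 1267–1275.

[14] J.W. Siegel and S. Wojtowytsch, A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces, arXiv:2310.17610.
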